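# The Limit of Variance Reduction by Reweighting: A Two-Thirds Law for Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Importance sampling speeds up stochastic gradient descent by changing how often each component of a finite sum is used and what weight it receives. Its usual target is to sample in proportion to the gradient norms $a_i=\|\nabla f_i(x^*)\|$, which gives an error of order $(\sum_i a_i)^2/K$ after $K$ steps. We determine, up to universal constants, the best dimension-free rate that can be reached by choosing indices and weights. It depends on the whole vector $a$, and for large $K$ it is of order $(\sum_i a_i^{2/3})^3/K^2$, attained with frequencies proportional to $a_i^{2/3}$. We give an algorithm that reaches this rate without knowing $a$, using one gradient per step and $O(n+d)$ memory. Under a mild balance condition, we prove a matching lower bound that allows adaptive indices, adaptive nonnegative weights up to a multiple of the condition number times the stable step size, and an arbitrary output. The upper bound extends to Langevin sampling.

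## 1 Introduction

The subject of this paper is the finite sum

$$F(x)\coloneqq\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d, \tag{1}$$

where the $f_i$ are smooth and convex, and $F$ is $\mu$-strongly convex and $M$-smooth. Let $x^*$ be the minimizer, $\kappa\coloneqq M/\mu$, and $a_i\coloneqq\|\nabla f_i(x^*)\|$. We call an algorithm a *reweighting method* if its steps have the form

$$x_{j+1}=x_j-w_j\nabla f_{i_j}(x_j),\qquad w_j\ge 0. \tag{2}$$

Stochastic gradient descent (SGD), its importance sampling variants, and shuffling schemes are reweighting methods. SVRG and SAGA [10, 4] are not, since they obtain linear convergence by adding control variates to the step. We ask how much can be achieved without control variates.

Work on importance sampling has aimed at minimizing the variance of a single step [15, 20, 7]. The minimum at $x^*$ is $\sigma_*^2\coloneqq(\sum_i a_i)^2$, attained by probabilities proportional to $a_i$. El Hanchi [5], and then El Hanchi and Stephens [6], showed that these probabilities can be learned from a table of $n$ gradient norms. Their stochastic reweighted gradient method (SRG) has an error bound of order $\sigma_*^2/(\mu K)$ at best after $K$ steps. This leaves open whether $\sigma_*^2$ is the right benchmark for reweighting.

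A separate literature keeps the frequencies uniform and makes the indices dependent. For large $K$, random reshuffling has error $\tilde O(Mn^2\|a\|^2/(\mu K)^2)$, where $M=nL$ for $L$-smooth components [14, 12, 1]; see [21] for a recent comparison with SGD. Herding [11] improves on this in low dimension. The lower bounds for arbitrary orders in [17, 1] assume that each component is used once per epoch, that the step size is constant, and that the output is an iterate or an average of iterates. The two ideas have been combined by splitting $f_i$ into $c_i\geq1$ copies before shuffling, with $c_i$ determined by smoothness [13]. However the $c_i$ are chosen, this replaces $n^2\|a\|^2$ in the bound by $(\sum_i c_i)^2\sum_i a_i^2/c_i$, which is at least $n\sigma_*^2$.

We show that the optimal error of reweighting methods is of the order of an explicit quantity $\Psi_K(a)$, defined in (4), which satisfies

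$$\Psi_K(a)\le\min\left\{\frac{\big(\sum_i a_i\big)^2}{\mu K},\ \frac{M\big(\sum_i a_i^{2/3}\big)^3}{\mu^2K^2}\right\}. \tag{3}$$

It equals the first term when $K\le\kappa$ and the second when $K$ is large. The constant $(\sum_i a_i^{2/3})^3$ never exceeds $n\sigma_*^2$, and it can be smaller than the constant of random reshuffling by a factor of order $n^2$. Section 3 proves that a stratified form of SRG attains $\Psi_K(a)$, up to an exponentially decaying transient and with no logarithmic loss. Section 4 proves the matching lower bound. It also shows that mixing uniform and norm-proportional frequencies can lose a power of $n$, whatever the order of the steps.

The lower bound is proved in dimension $2n+1$, for $\kappa\ge24$, under a cap on the weights and a balance condition stated in Section 4.1. We claim no optimality outside this setting, and we have not optimized constants.

The same analysis gives a Langevin sampler for $\pi\propto e^{-F}$ with Wasserstein error $O(1/K)$, compared with $K^{-1/2}$ in the standard analysis of stochastic gradient Langevin dynamics [3]. Uniform reshuffling for this problem is studied in [18]. We do not claim optimality for sampling, where rejection steps allow a polylogarithmic dependence on the accuracy [2].

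## 2 Algorithms

Let $L_i$ be a smoothness constant of $f_i$, and let $\bar\kappa\coloneqq\sum_iL_i/\mu$. Define

$$\varphi(m)\coloneqq\frac1{\mu m}\min\Big\{1,\frac\kappa m\Big\},\qquad h(s)\coloneqq\min\{s,\ \kappa^{1/3}s^{2/3}\}.$$

We will see that using $f_i$ a total of $m$ times contributes an error of order $a_i^2\varphi(m)$. For $k>0$ and a nonzero $b\in\mathbb R_+^n$, let $\gamma_k(b)$ be the unique $\gamma>0$ with $\sum_i h(b_i/\gamma)=k$, and set

$$\Psi_k(b)\coloneqq k\,\gamma_k(b)^2/\mu. \tag{4}$$

For $b=0$, both $\Psi_k(b)$ and $h(b_i/\gamma_k(b))$ are read as $0$.

**Algorithm 1:** Stratified SRG ($\beta=0$) and Stratified SRG-LD ($\beta=1$)

**Parameters:** budgets $(k_s)_{s\ge0}$, epoch length $\Gamma=24/\mu$

**Initialization:** $x_0\in\mathbb R^d$, table $\hat a^0=0\in\mathbb R^n$

**for** $s=0,1,2,\dots$ **do**

1. For each $i$, set $m_i=\Big\lceil h\big(\hat a^s_i/\gamma_{k_s}(\hat a^s)\big)+\frac{k_sL_i}{\sum_lL_l}+\frac{k_s}n\Big\rceil$ and $\tau_i=\Gamma/m_i$.
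2. For each $i$, cut $[0,\Gamma]$ into $m_i$ *cells* of length $\tau_i$. Independently draw one uniform *visit time* in each cell.
3. Start from $x(0)=x_s$ and process the visits in increasing time. At a visit of $i$, set $x\leftarrow x-\tau_i\nabla f_i(x)$. Between visits, $dx=\sqrt{2\beta}\,dB$, where $B$ is a standard Brownian motion.
4. Set $x_{s+1}=x(\Gamma)$. Let $\hat a_i^{s+1}$ be the mean of the $m_i$ norms $\|\nabla f_i\|$ just computed. If $\beta=0$, also record $\bar x_s=\Gamma^{-1}\int_0^\Gamma x(t)\,dt$.

**end**

An epoch uses at most $3k_s+n$ gradients. Keeping the next visit time of each component in a heap takes $O(n)$ memory and $O(\log n)$ time per step. The table of norms is taken from SRG. If the visits of $i$ formed a Poisson process of rate $1/\tau_i$, we would recover ordinary importance sampling. Step 2 replaces this by stratified quadrature [8] in time, with a separate mesh for each component. Random evaluation times are also the basis of the randomized midpoint method [19].

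## 3 Convergence Analysis

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|b\|_L^2\coloneqq\sum_i b_i^2/L_i$, and $c,C$ are positive universal constants whose values may change.

### 3.1 Assumptions

**Assumption 1.** *$F$ is $\mu$-strongly convex and $M$-smooth.*

**Assumption 2.** *Each $f_i$ is convex and $L_i$-smooth, with $L_i>0$.*

Since $F-f_i$ is convex, each $f_i$ is also $M$-smooth. We therefore take $\max_iL_i\le M\le\sum_iL_i$. The setting of [5] is $L_i=L$ and $M=nL$.

**Lemma 1.** *If $D\ge0$ is $L$-smooth, then $\|\nabla D(v)\|^2\le2LD(v)$ and $D(v')\le2D(v)+L\|v'-v\|^2$.*

*Proof.* The first claim follows from $0\le D(v-\nabla D(v)/L)\le D(v)-\|\nabla D(v)\|^2/(2L)$. For the second, use smoothness and $\langle\nabla D(v),v'-v\rangle\le\|\nabla D(v)\|^2/(2L)+L\|v'-v\|^2/2$. □

### 3.2 Bounding the sub-optimality of the frequencies

**Lemma 2.** *$\Psi_k(b)$ is nondecreasing in each $b_i$, and (3) holds with the equality cases stated there. Moreover:*

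1. *$b_i^2\varphi(h(b_i/\gamma))=\gamma^2h(b_i/\gamma)/\mu$ whenever $b_i,\gamma>0$.*
2. *$\Psi_{\eta k}(b)\le\eta^{-2}\Psi_k(b)$ for $0<\eta\le1$.*
3. *$\Psi_k(b+b')\le8\max\{\Psi_k(b),\Psi_k(b')\}$.*

*Proof.* Monotonicity holds because $h$ is increasing. Bounding $h$ by either of its two branches in $\sum_i h(b_i/\gamma)=k$ gives (3). If $k\le\kappa$, every term is on the linear branch. For large $k$, every nonzero term is on the other branch.

Item 1 is checked directly on each branch. For $\eta\le1$ we have $h(\eta^{3/2}s)\le\eta h(s)$, so $\gamma_{\eta k}\le\eta^{-3/2}\gamma_k$, which gives item 2. For item 3, let $\gamma=\max\{\gamma_k(b),\gamma_k(b')\}$. Since $h$ is concave and $h(0)=0$, it is subadditive, so $\sum_i h((b_i+b_i')/\gamma)\le2k$. Hence $\gamma_k(b+b')\le2^{3/2}\gamma$. □

**Lemma 3.** *Let $(m_i)$ be computed in step 1 from a table $\hat a$ and a budget $k$, and let $\theta_k\coloneqq\frac{\bar\kappa}k\min\{1,\frac{n\kappa}k\}$. For every $\alpha\in\mathbb R_+^n$,*

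$$\sum_i\alpha_i^2\varphi(m_i)\le16\,\Psi_k(a)+16\,\theta_k\|\hat a-a\|_L^2+2\,\theta_k\|\hat a-\alpha\|_L^2 .$$

*Proof.* The function $\varphi$ is decreasing. The first term of $m_i$ and Lemma 2(1) give $\sum_i\hat a_i^2\varphi(m_i)\le\Psi_k(\hat a)$. The other two terms give $\varphi(m_i)\le\theta_k/L_i$. Therefore

$$\sum_i\alpha_i^2\varphi(m_i)\le2\Psi_k(\hat a)+2\theta_k\|\hat a-\alpha\|_L^2 .$$

Let $\Delta_i=|\hat a_i-a_i|$. By Lemma 2, $\Psi_k(\hat a)\le8\Psi_k(a)+8\Psi_k(\Delta)$. Hölder's inequality gives $(\sum_i\Delta_i^{2/3})^3\le n(\sum_i\Delta_i)^2$ and $(\sum_i\Delta_i)^2\le\mu\bar\kappa\|\Delta\|_L^2$. With (3), these yield $\Psi_k(\Delta)\le\theta_k\|\Delta\|_L^2$. □

### 3.3 Useful lemmas

We compare the iterates with a reference path $X$. For $\beta=0$, let $X\equiv x^*$. For $\beta=1$, let $X$ solve $dX=-\nabla F(X)dt+\sqrt2\,dB$, started from $\pi$ and driven by the algorithm's Brownian motion.

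In this subsection we fix one epoch and condition on the past, on $B$ and on $X$. Only the visit times of this epoch remain random. We assume that $L_i\tau_i\le1/24$ for all $i$. Define

$$v\coloneqq x-X,\qquad G_i\coloneqq\nabla f_i(X),\qquad\alpha_i^2\coloneqq\frac1\Gamma\int_0^\Gamma\|G_i(t)\|^2dt,$$

$$D_i(v)\coloneqq f_i(X+v)-f_i(X)-\langle G_i,v\rangle .$$

The dependence on $t$ is suppressed. Each $D_i$ is nonnegative, convex and $L_i$-smooth, and $\frac\mu2\|v\|^2\le\sum_iD_i(v)\le\frac M2\|v\|^2$.

Let $W_i(t)$ be $\tau_i$ times the number of visits of $i$ up to time $t$. Let $A\coloneqq\{i:M\tau_i\le1\}$ be the set of frequently visited components, and define their accumulated noise

$$e(t)\coloneqq-\sum_{i\in A}\int_0^tG_i(t')\,\big(dW_i(t')-dt'\big),\qquad Z\coloneqq\mathbb E\|e(\Gamma)\|^2 .$$

When $\beta=0$, we have $\alpha=a$ and $Z=0$. Set

$$V_1\coloneqq M\Big(Z+\sum_{i\in A}\tau_i^2\alpha_i^2\Big),\qquad V_2\coloneqq\sum_{i\notin A}\tau_i\alpha_i^2,\qquad V\coloneqq V_1+V_2 .$$

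For $t$ in a given cell of $i$, let $v^i(t)$ and $e^i(t)$ be the values that $v(t)$ and $e(t)$ would take if the visit in that cell were deleted. Finally, write

$$\mathcal A[Y]\coloneqq\frac1\Gamma\int_0^\Gamma\Big(1+\frac t\Gamma\Big)\mathbb E\,Y(t)\,dt,$$

$$P_i\coloneqq\mathcal A[D_i(v^i)],\qquad P\coloneqq\sum_iP_i,\qquad Q\coloneqq\mathcal A\Big[\sum_iD_i(v)\Big].$$

We treat the components in $A$ by shifting the reference point, an idea from [12]. We treat the others by a stability argument, in the spirit of [9, 14].

**Lemma 4.** *For every function $Y$ for which the integrals exist,*

$$\mathbb E\int_0^\Gamma Y\big(t,v(t-),e(t-)\big)\,dW_i(t)=\int_0^\Gamma\mathbb E\,Y\big(t,v^i(t),e^i(t)\big)\,dt. \tag{5}$$

*Furthermore,*

$$\mathcal A[\|v-v^i\|^2]\le8\tau_i^2(L_iP_i+\alpha_i^2),\qquad Q\le3P+8V, \tag{6}$$

$$\mathcal A[\|e\|^2]\le2V_1/M,\qquad\sum_i\mathcal A[D_i(e^i)]\le4V_1. \tag{7}$$

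*Proof.* Fix a cell $I$ of $i$, with visit time $U$. On $I$, the path $(v^i,e^i)$ is independent of $U$ and agrees with $(v,e)$ before $U$. The time $U$ has density $1/\tau_i$ on $I$, and $W_i$ jumps by $\tau_i$ at $U$. Summing over cells gives (5).

Every gradient step is nonexpansive, since each $f_l$ is convex and $L_l\tau_l\le2$. Between visits, both trajectories undergo the same translation. So for $t\in I$ we have $\|v(t)-v^i(t)\|\le\tau_i\|\nabla f_i(x(U-))\|$. With Lemma 1, this gives

$$\mathbb E\|v(t)-v^i(t)\|^2\le\tau_i\int_I\mathbb E\|\nabla D_i(v^i)+G_i\|^2\le\tau_i\int_I\big(4L_i\,\mathbb ED_i(v^i)+2\|G_i\|^2\big).$$

Integrating in $t$ and using $1\le1+t/\Gamma\le2$ proves the first part of (6). By Lemma 1,

$$Q\le2P+8\sum_iL_i\tau_i^2(L_iP_i+\alpha_i^2)\le3P+8V,$$

where we used $L_i\tau_i\le\min\{1/24,M\tau_i\}$.

The vector $e(t)$ is a sum of independent centered terms, one for each cell of each $i\in A$. The completed cells have total variance at most $Z$. The current cell $I$ of $i$ has variance at most $\tau_i\int_I\|G_i\|^2$. Integrating in $t$ proves the first part of (7).

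For $i\in A$, the quantity $\tau_i\int_I\|G_i\|^2$ also bounds $\mathbb E\|e(t)-e^i(t)\|^2$. For $i\notin A$ we have $e^i=e$. Lemma 1 then gives

$$\sum_i\mathcal A[D_i(e^i)]\le M\mathcal A[\|e\|^2]+2\sum_{i\in A}L_i\tau_i^2\alpha_i^2\le4V_1 .\qquad\square$$

**Lemma 5.** *We have*

$$\frac\mu{16}\,\mathbb E\|v(\Gamma)\|^2+P\le\frac\mu{24}\|v(0)\|^2+16V .$$

*Proof.* Let $u=v-e$. Between visits, $\dot u=\sum_{i\notin A}G_i$. At a visit of $i$, $u$ jumps by $-\tau_i(\nabla D_i(v)+\mathbf 1_{i\notin A}G_i)$. Convexity gives $\langle\nabla D_i(v),u\rangle\ge D_i(v)-D_i(e)$. Together with Lemma 1, this shows that the jump of $\|u\|^2$ is at most

$$\tau_i\Big[-(2-4L_i\tau_i)D_i(v)+2D_i(e)+\mathbf 1_{i\notin A}\big(2\tau_i\|G_i\|^2-2\langle G_i,u\rangle\big)\Big],$$

evaluated just before the visit. Now sum the increments of $(1+t/\Gamma)\|u(t)\|^2$ over the epoch and apply (5) to the jumps. Since $e^i=e$ for $i\notin A$, we obtain

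$$\begin{aligned}\frac{2\,\mathbb E\|u(\Gamma)\|^2-\|v(0)\|^2}\Gamma\le{}&-\frac{11}6P+\frac{\mathcal A[\|u\|^2]}\Gamma+2\sum_i\mathcal A[D_i(e^i)]\\&+\sum_{i\notin A}\mathcal A\big[2\tau_i\|G_i\|^2+2\langle G_i,v-v^i\rangle\big].\end{aligned}$$

By (6), (7) and $\Gamma=24/\mu$, the second term on the right is at most

$$\frac1\Gamma\Big(\frac{4Q}\mu+\frac{4V_1}M\Big)\le\frac P2+\frac{3V}2 .$$

The third is at most $8V_1$ by (7). By Young's inequality and (6), the fourth is at most

$$\sum_{i\notin A}\mathcal A\big[3\tau_i\|G_i\|^2+\tau_i^{-1}\|v-v^i\|^2\big]\le14V_2+\frac P3 .$$

The right side is therefore at most $-P+\frac{31}2V$. To finish, use $2\|u\|^2\ge\frac32\|v\|^2-6\|e\|^2$ at $t=\Gamma$, together with $6Z/\Gamma\le V/4$. □

### 3.4 Main Theorem

Let $X_s$ be the value of the reference path at the start of epoch $s$. Define a reference table by $\tilde a^0\coloneqq a$ and $\tilde a_i^{s+1}\coloneqq\Gamma^{-1}\int_0^\Gamma\|G_i\|\,dW_i$, computed in epoch $s$. When $\beta=0$, we simply have $X_s=x^*$ and $\tilde a^s=a$.

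**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and define*

$$T^s\coloneqq\frac\mu8\|x_s-X_s\|^2+\|\hat a^s-\tilde a^s\|_L^2,\qquad\mathcal E_k\coloneqq\Psi_k(a)+\beta\,\frac{nd\kappa\bar\kappa^2}{k^2}.$$

*There is a universal constant $C_0$ such that, whenever $k_s\ge C_0\bar\kappa$,*

$$\mathbb E\,T^{s+1}\le\tfrac23\,\mathbb E\,T^s+C\mathcal E_{k_s}.$$

*If $\beta=0$, then also $\mathbb E[F(\bar x_s)-F(x^*)]\le C(\mathbb E\,T^s+\Psi_{k_s}(a))$.*

*Proof.* Write $k=k_s$. Expectations are now unconditional. Step 1 of the algorithm gives $L_i\tau_i\le24\bar\kappa/k$, so Section 3.3 applies once $C_0\ge576$. By Jensen's inequality, (5) and Lemma 1,

$$\mathbb E\|\hat a^{s+1}-\tilde a^{s+1}\|_L^2\le\sum_i\frac1{L_i\Gamma}\,\mathbb E\int_0^\Gamma\|\nabla D_i(v(t-))\|^2\,dW_i\le2\,\mathbb EP .$$

Combining this with Lemma 5, and using $\tau_i\min\{1,M\tau_i\}\le576\,\varphi(m_i)$, we get

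$$\mathbb E\,T^{s+1}\le\frac\mu{12}\mathbb E\|x_s-X_s\|^2+32\,\mathbb EV,\qquad V\le576\sum_i\alpha_i^2\varphi(m_i)+MZ. \tag{8}$$

We first bound the terms that vanish when $\beta=0$. Integration by parts gives the standard estimates $\mathbb E[F(X)-F(x^*)]\le\beta d$ and $\mathbb E\|\nabla F(X)\|^2\le\beta Md$. Lemma 1, applied to the Bregman divergences of the $f_i$ at $x^*$, gives

$$\sum_i\|G_i-\nabla f_i(x^*)\|^2/L_i\le2\big(F(X)-F(x^*)\big).$$

Averaging over an epoch shows that $\mathbb E\|\alpha-a\|_L^2$ and $\mathbb E\|\tilde a^s-a\|_L^2$ are both at most $2\beta d$.

Next, a cell $I$ of $i\in A$ with left endpoint $t_0$ contributes at most $\tau_iL_i^2\int_I\|X(t)-X(t_0)\|^2dt$ to $Z$. On this cell,

$$\|X(t)-X(t_0)\|^2\le2\tau_i\int_I\|\nabla F(X)\|^2+4\beta\|B(t)-B(t_0)\|^2 .$$

The cells are determined before the epoch begins, so they are independent of its Brownian increments. Summing over cells, and using $\tau_i\le1/M$ and $L_i\tau_i\le24\bar\kappa/k$, gives

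$$\mathbb EZ\le4\beta d\,\Gamma\, n\,(24\bar\kappa/k)^2 .$$

Now apply Lemma 3, and note that $\theta_k\le n\kappa\bar\kappa^2/k^2$. For a universal constant $C_1$,

$$32\,\mathbb EV\le C\mathcal E_k+C_1\theta_k\,\mathbb E\|\hat a^s-\tilde a^s\|_L^2 . \tag{9}$$

Since $\theta_k\le\bar\kappa/k$, the choice $C_0=\max\{576,\frac32C_1\}$ and (8) prove the first claim.

If $\beta=0$, convexity gives $\mathbb E[F(\bar x_s)-F(x^*)]\le\mathbb EQ$. By (6) and Lemma 5, $Q\le\frac\mu8\|x_s-x^*\|^2+56V$. The second claim then follows from (9). □

A constant budget $k$ thus gives linear convergence to a level of order $\mathcal E_k$. Increasing budgets play the role of decreasing step sizes.

**Corollary 1.** *Let $k_0=n+C_0\bar\kappa$ and $K\ge48k_0$. Run $\lfloor K/(8k_0)\rfloor$ epochs with budget $k_0$. Then run epochs with budgets $k_0(6/5)^j$, $j=0,1,\dots$, as long as these are at most $K/48$. Let $S$ be the total number of epochs. At most $K$ gradients are used. For $\beta=0$,*

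$$\mu\,\mathbb E\|x_S-x^*\|^2+\mathbb E[F(\bar x_{S-1})-F(x^*)]\le Ce^{-cK/(n+\bar\kappa)}\,T^0+C\,\Psi_K(a).$$

*For $\beta=1$,*

$$\mu\,W_2^2\big(\mathrm{law}(x_S),\pi\big)\le Ce^{-cK/(n+\bar\kappa)}\,\mathbb E\,T^0+C\,\Psi_K(a)+C\,\frac{nd\kappa\bar\kappa^2}{K^2}.$$

*Proof.* An epoch costs at most $4k_s$ gradients, so each of the two phases costs at most $K/2$. For $0\le r<S$ we have $(5/6)^rK/58\le k_{S-1-r}\le K$. Lemma 2(2) gives $\mathcal E_{k_{S-1-r}}\le58^2(36/25)^r\mathcal E_K$. Since $\frac23\cdot\frac{36}{25}<1$, unrolling Theorem 1 bounds both $\mathbb E\,T^{S-1}$ and $\mathbb E\,T^S$ by $C(2/3)^S\,\mathbb E\,T^0+C\mathcal E_K$. Finally, $S\ge K/(8k_0)$, and $X_S\sim\pi$ when $\beta=1$. □

## 4 Lower Bound

### 4.1 Assumptions

Fix $\mu$, $M$, $(L_i)$, a radius $R>0$, and a nonzero vector $a\in\mathbb R_+^n$, which from now on is an upper bound on the gradient norms. Let $\mathcal F$ be the class of instances $(f_1,\dots,f_n,x_0)$ in dimension $2n+1$ that satisfy Assumptions 1 and 2, $\|x_0-x^*\|\le R$, and $\|\nabla f_i(x^*)\|\le a_i$ for all $i$.

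**Assumption 3.** *The method takes $K$ steps of the form (2), with $0\le w_j\le\kappa/(24L_{i_j})$. At every iterate it may observe the values and gradients of all $n$ components. Its indices, its weights and its output $\hat x\in\mathbb R^d$ are arbitrary randomized functions of its observations so far.*

For $\kappa\ge48$ the cap includes the whole stable range $w_j\le2/L_{i_j}$, and it grows linearly with $\kappa$. The output may use averaging, extrapolation or any other post-processing.

**Assumption 4 (balance).** *$\kappa\ge24$, and there are disjoint sets $J_+,J_-\subseteq[n]$, each satisfying*

$$\sum_{i\in J_\pm}\min\Big\{\frac{a_i}{\|a\|},\frac{L_i}M\Big\}\ge\frac16 .$$

Such sets exist in the following two cases.

- Suppose $L_i=M$, so that nothing is assumed about the components beyond convexity. Then it suffices that $\max_ia_i\le\frac12\sum_ia_i$, since $[n]$ then splits into two parts that each carry at least a third of $\sum_ia_i$. Every actual vector of norms $\|\nabla f_i(x^*)\|$ has this property, because these gradients sum to zero.
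- Suppose $L_i=L$ and $M=nL$, as in [5], with $n\ge3$. Then it suffices that half of the $a_i$ are at least $\|a\|/n$. This threshold is a factor $\sqrt n$ below their root mean square.

### 4.2 The hard instance

We build a function that converts oscillation in some coordinates into a one-sided drift in another. Asymmetric curvature is used for a related purpose in [16, 1].

Fix real numbers $m_1,\dots,m_n\ge1$, and let $\lambda_l\coloneqq\min\{2\mu m_l,M/12\}$. Write $x=(y,y',z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ and $p\coloneqq(\sqrt{\lambda_l}\,y_l,\sqrt{\lambda_l}\,y_l')_{l\le n}\in\mathbb R^{2n}$. With the convex cone $\mathcal K\coloneqq\{(p,\zeta):\zeta\ge\|p\|\}$, define

$$H(x)\coloneqq\tfrac12\|p\|^2+\mu z^2+\operatorname{dist}^2\big((p,\sqrt{2\mu}\,z),\mathcal K\big).$$

The squared distance to a closed convex set is convex and $2$-smooth. Since $2\mu\le\lambda_l\le M/12$, the function $H$ is $2\mu$-strongly convex and $M/4$-smooth, with minimizer $0$. For $z>0$, its last term equals $\frac12(\|p\|-\sqrt{2\mu}\,z)_+^2$. Hence, for $z>0$ and some $\chi=\chi(x)\in[1,2]$,

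$$\partial_{y_l}H=\chi\lambda_ly_l,\qquad\partial_{y'_l}H=\chi\lambda_ly'_l,\qquad\partial_zH\le4\mu z-\sqrt{2\mu}\,\|p\|.$$

On each of $J_+$ and $J_-$, let $q_i$ be proportional to $\min\{a_i/\|a\|,L_i/M\}$, with total mass $1/2$. Let $\epsilon_i=\pm1$ on $J_\pm$, and let $q_i=0$, $\epsilon_i=1$ elsewhere. Then

$$\sum_iq_i=1,\qquad\sum_iq_i\epsilon_i=0,\qquad q_i\le3\min\{a_i/\|a\|,\,L_i/M\}.$$

Put $b=a/6$. Given any $\mu$-strongly convex and $M/3$-smooth function $F$, define

$$f_i(x)\coloneqq q_iF(x)+b_iy_i-q_i\sum_lb_l\,(y_l+\epsilon_iy'_l). \tag{10}$$

These functions sum to $F$, and each is convex and $L_i$-smooth. At the minimizer of $F$,

$$\|\nabla f_i(x^*)\|\le b_i+\sqrt2\,q_i\|b\|\le(1+3\sqrt2)\,b_i\le a_i .$$

Take $F=H$. A step with index $i$ and weight $w$ has *duration* $\delta\coloneqq wq_i$, and Assumption 3 gives $\delta\le1/(8\mu)$. If $z>0$, the step acts as follows:

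$$\begin{aligned}y_l^+&=y_l+\delta(b_l-\chi\lambda_ly_l)-wb_l\mathbf 1_{i=l},\\ y_l'^{\,+}&=y'_l+\delta(\epsilon_ib_l-\chi\lambda_ly'_l),\\ z^+&\ge(1-4\mu\delta)z+\sqrt{2\mu}\,\delta\|p\|.\end{aligned} \tag{11}$$

In particular, $z$ stays positive.

### 4.3 Useful lemmas

Short steps let $y_l$ drift between the uses of $f_l$, while long steps make $y_l'$ oscillate. The next lemma shows that a method cannot avoid both effects.

**Lemma 6.** *Consider consecutive steps (11) of total duration at least $1/\mu$, of which at most $m_l$ use the index $l$. Let $I_l=\sum\delta|y_l|$ and $I'_l=\sum\delta|y'_l|$, where each term is evaluated at the start of its step. Then*

$$\lambda_l\big(I_l^2+I_l'^2\big)\ge c\,a_l^2\varphi(m_l)/\mu^2 .$$

*Proof.* Assume $a_l>0$, and drop the subscript $l$. Let $\tau=1/(56\mu m)$, so that $\lambda\tau\le1/4$. Call a step *short* if $\delta\le\tau$ and *long* otherwise. Let $\Sigma_{\rm s}$ and $\Sigma_{\rm l}$ be the total durations of the short and long steps.

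*Short steps.* Let $\psi(y)$ be the projection of $y$ onto $[-b\tau,2b\tau]$. Call a step *good* if it is short, does not use $l$, and starts with $|y|\le b\tau$.

- A good step has $y^+\ge y+\delta b/2$, so it raises $\psi$ by at least $\delta b/2$.
- Any other step that does not use $l$ lowers $\psi$ by at most $2\lambda\delta|y|$.
- A step that uses $l$ lowers $\psi$ by at most $3b\tau$.

The net increase of $\psi$ is at most $3b\tau$. So the good steps have total duration at most $6\tau(m+1)+4\lambda I/b$. The other short steps have total duration at most $m\tau+I/(b\tau)$. Hence

$$\Sigma_{\rm s}\le14m\tau+\frac{2I}{b\tau}=\frac1{4\mu}+\frac{2I}{b\tau}. \tag{12}$$

*Long steps.* Now let $\psi(y')=(|y'|-b\tau/4)_+$. Call a step *inner* if it starts with $|y'|\le b\tau/4$, and *outer* otherwise.

- An inner step cannot lower $\psi$.
- A long inner step ends with $|y'^{\,+}|\ge\frac78\delta b-b\tau/4$, so it raises $\psi$ by at least $\frac38\delta b$.
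- An outer step lowers $\psi$ by at most $\delta(b+2\lambda|y'|)\le\frac9{2\tau}\delta|y'|$.

If there is an inner step, sum these increments up to the start of the last one, where $\psi=0$. This shows that the earlier long inner steps have total duration at most $12I'/(b\tau)$. The last inner step has duration at most $1/(8\mu)$. The outer steps have total duration at most $4I'/(b\tau)$. In every case,

$$\Sigma_{\rm l}\le\frac1{8\mu}+\frac{16I'}{b\tau}. \tag{13}$$

Adding (12) and (13) gives $2I+16I'\ge5b\tau/(8\mu)$, so $I^2+I'^2\ge c\,a^2/(\mu^4m^2)$. The claim follows from $\lambda/m^2\ge\mu^2\varphi(m)/12$. □

**Lemma 7.** *Consider $K$ steps (11) starting from $z_0>0$, and let $N_l$ be the number of them that use $l$. There is a universal constant $c_1>0$ such that, for all $j\le K$,*

$$z_j\ge\min\Bigg\{e^{-8}z_0,\ c_1\Big(\frac1\mu\sum_{l:\,N_l\le m_l}a_l^2\varphi(m_l)\Big)^{1/2}\Bigg\}.$$

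*Proof.* Since $4\mu\delta\le1/2$, we have $1-4\mu\delta\ge e^{-8\mu\delta}$. If the first $j$ steps have total duration less than $1/\mu$, then $z_j\ge e^{-8}z_0$.

Otherwise, take the shortest block of steps that ends at $x_j$ and has duration at least $1/\mu$. Its duration is at most $9/(8\mu)$. Unrolling (11) over this block and applying Minkowski's inequality gives

$$z_j\ge e^{-9}\sqrt{2\mu}\sum\delta\|p\|\ge e^{-9}\sqrt{2\mu}\,\Big(\sum_l\lambda_l(I_l^2+I_l'^2)\Big)^{1/2}.$$

Lemma 6 completes the proof. □

### 4.4 Main Theorem

By Lemma 7, the iterates never enter a certain ball around the minimizer. We can therefore move the minimizer inside that ball without changing anything the method observes.

**Theorem 2.** *Suppose that Assumption 4 holds, and consider any method satisfying Assumption 3.*

*(i) If $K\ge n$, there is an instance in $\mathcal F$ on which*

$$\mathbb E[F(\hat x)-F(x^*)]\ge\frac\mu2\,\mathbb E\|\hat x-x^*\|^2\ge c\min\{\mu R^2,\ \Psi_K(a)\}.$$

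*(ii) If the method always uses each $f_i$ at most $m_i$ times, for given numbers $m_i\ge1$, the same bound holds with $\sum_ia_i^2\varphi(m_i)$ in place of $\Psi_K(a)$.*

*Proof.* We first choose $(m_l)$ and a deterministic number $E$ such that every trajectory satisfies $\sum_{l:N_l\le m_l}a_l^2\varphi(m_l)\ge E$. For (ii), take the given $m_l$ and $E=\sum_la_l^2\varphi(m_l)$.

For (i), let $\gamma=\gamma_{3K}(a)$, $m_l^*=h(a_l/\gamma)$ and $m_l=\max\{1,m_l^*\}$. The $m_l^*$ sum to $3K$. Those below $1$ contribute at most $n\le K$ to this sum. Those below $N_l$ contribute at most $\sum_lN_l=K$. So the indices with $m_l^*\ge\max\{1,N_l\}$ contribute at least $K$. By Lemma 2(1) and Lemma 2(2), we may take

$$E=K\gamma^2/\mu=\Psi_{3K}(a)/3\ge\Psi_K(a)/27 .$$

Let $x_0=(0,0,R/2)$ and $r=\min\{e^{-8}R/2,\ c_1\sqrt{E/\mu}\}$. By Lemma 7, when the method runs on (10) with $F=H$, all its iterates satisfy $\|x_j\|\ge r$. Define

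$$F_\pm(x)\coloneqq H(x)\pm\frac{\mu r}{20}\,z\,\Big(1-\frac{\|x\|^2}{r^2}\Big)_+^2 .$$

The function $z(1-\|x\|^2)_+^2$ is continuously differentiable, and inside the unit ball its Hessian has norm at most $20$. The added term is therefore $\mu$-smooth, and $F_\pm$ are $\mu$-strongly convex and $M/3$-smooth.

The added term and its gradient vanish when $\|x\|\ge r$. Fix the method's random seed. By induction on $j$, the method has the same iterates, observations and output $\hat x$ on the three instances (10) built from $H$, $F_+$ and $F_-$.

It remains to separate the minimizers $x_\pm^*$ of $F_\pm$. Since $H(0,0,z)\le3\mu z^2$, evaluating $F_\pm$ at $(0,0,\mp r/120)$ gives $\min F_\pm\le-\mu r^2/5000$. Since $H\ge0$, it follows that $\|x_\pm^*\|<r$ and that the last coordinates satisfy $\mp z_\pm^*\ge r/250$. Both instances thus belong to $\mathcal F$, and

$$\tfrac12\big(\|\hat x-x_+^*\|^2+\|\hat x-x_-^*\|^2\big)\ge(r/250)^2 .$$

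Taking expectations over the seed proves the distance bound for one of the two instances. Strong convexity gives the bound on $F(\hat x)-F(x^*)$. □

**Corollary 2.** *Suppose that Assumption 4 holds. Let $K\ge48k_0$ be large enough that*

$$e^{-cK/(n+\bar\kappa)}\big(\mu R^2+\|a\|_L^2\big)\le\Psi_K(a)\le\mu R^2,$$

*with $c$ as in Corollary 1. Then, up to universal constant factors,*

$$\inf_{\text{methods}}\ \sup_{\mathcal F}\ \mathbb E[F(\hat x)-F(x^*)]\ \asymp\ \Psi_K(a),$$

*where the infimum is over methods satisfying Assumption 3. Stratified SRG attains this rate. In particular, for all sufficiently large $K$ the optimal error is of order*

$$\frac{M}{\mu^2K^2}\Big(\sum_{i=1}^n a_i^{2/3}\Big)^3 .$$

*Proof.* Stratified SRG has weights at most $1/(24L_i)$, so it satisfies Assumption 3 after padding with steps of weight zero. Combine Corollary 1, the monotonicity of $\Psi_K$ in $a$, and Theorem 2(i). The conditions on $K$ hold for all large $K$, because $\Psi_K(a)$ then equals the second term of (3). □

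Part (ii) of Theorem 2 shows that the gain requires the new frequencies, and cannot come from reordering alone. Take $L_i=L$, $M=nL$ and $\kappa\ge24$, and let $n$ be a large sixth power. Let $a$ have $n^{1/2}$ entries equal to $n^{-1/2}$, $n^{5/6}$ entries equal to $n^{-1}$, and all other entries equal to $2n^{-5/4}$. Assumption 4 holds, and for large $K$ the worst-case errors are as follows.

| Number of uses of $f_i$ | Error, in units of $M/(\mu K)^2$ |
|---|---|
| At most $\lceil K/n\rceil$, in any order | $\Omega(n^{3/2})$ |
| At most $K\big(a_i/\sum_la_l+1/n\big)$, in any order | $\Omega(n^{5/6})$ |
| As chosen by Stratified SRG | $\Theta(n^{1/2})$ |
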